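# Logarithmic Regret in Online Linear Programs: A Second-Moment Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short proof of Bray's (2025) theorem that the expected regret of Li and Ye's (2022) online linear program is $\Theta(\log n)$, whether or not the customer distribution is known. The assumptions and the learning algorithm are unchanged, but the proof needs only convexity, linear programming duality, and variance calculations. The lower bound is weak duality with one explicit martingale of prices. The upper bound telescopes one quadratic potential. A geometric series of variances replaces the empirical process theory. As a by-product, I identify the coefficient of $\log n$ when the distribution is known.

*Keywords*: online linear program; multisecretary problem; regret bounds; martingale duality; re-solving

## 1 Introduction

Lueker (1998) asked what it costs to pack a knapsack without foresight. You see $n$ random items, one at a time, and you must take or leave each before the next appears. Your *regret* is the value of the best packing in hindsight minus the value of yours. For smooth item distributions, Lueker found that the smallest achievable expected regret grows like $\log n$.

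Li and Ye (2022) studied the version with $m$ resources and an unknown distribution, and obtained $O(\log n\log\log n)$ regret. Bray (2025) then determined the rate. Under a purely local smoothness condition, he showed that $O(\log n)$ regret is achievable without knowing the distribution, and that $\Omega(\log n)$ regret is unavoidable on *every* instance even if you know it.

Bray's proof is long. In the arXiv version that I follow, it comprises sixteen lemmas and a suite of shadow price propositions, and it draws on bracketing integrals, maximal inequalities, and weak convergence to Gaussian processes. I prove the same theorem with four elementary lemmas. Three observations account for the difference.

First, you need not study the optimal policy to bound its value. Every non-negative martingale of resource prices bounds the value of all online policies at once, and a random walk with steps of order $1/t$ gives a bound that lies $\Omega(\log n)$ below the fluid value.

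Second, you need not show that inventories concentrate. Multiply the number of remaining periods by the squared deviation of the per-period inventory from its initial level. The drift of this one quantity pays for both pricing errors and early stock-outs.

Third, you need not estimate demand equally well at all prices. The estimation error may grow slowly with the distance from the fluid price, and such a bound follows from adding variances over a geometric grid.

Section 3 previews the method on the multisecretary problem. Section 4 and the appendix give the general proof, which does not depend on Section 3.

## 2 Related Works

### 2.1 Primary Antecedents

The theorem and its assumptions are Bray's (2025). He splits the regret into myopic regrets and expresses these in terms of offline shadow prices. For the upper bound, he proves that these prices converge uniformly across inventory levels, and controls the inventory by induction. For the lower bound, he confines the *optimal* policy's inventory by splitting the offline program in two, and shows that shadow prices fluctuate in every direction. I use none of these steps. I do retain three of his small arguments: locating a sample price with subgradients, rounding the offline program, and ruling out deterministic consumption.

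The learning algorithm is Li and Ye's (2022), as is the practice of charging its decisions against the fixed fluid price up to a stopping time. The martingale behavior of re-solved inventories appears in Jasin (2014) and Balseiro et al. (2024). Wang and Wang (2022) showed, for a pricing model, that the online value lies $\Omega(\log n)$ below the fluid value while a hindsight value lies within $O(1)$ of it. I split the lower bound in the same way, but they obtain the first gap by comparing inventory paths under the optimal and re-solving policies.

Two of my tools come from elsewhere. Martingale Lagrange multipliers go back to Rockafellar and Wets (1976), and are closely related to the information relaxations of Brown et al. (2010). Error bounds that loosen with the distance from the true parameter, proved on geometric shells, go back to Huber (1967); see also Kim and Pollard (1990).

Relative to these works, I contribute:

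- an explicit price martingale that certifies the lower bound, with the best possible constant;
- a single drift inequality that handles learning and inventory control together; and
- a variance-only estimate of the sampling error that suffices for both bounds.

### 2.2 Recent Developments

Ma et al. (2025) also obtain $O(\log n)$ regret with learning, by localized Rademacher complexity or a partition argument. They assume bounded rewards and growth conditions that hold across a range of inventory levels. Lyu (2026) obtains $O(\log n)$ regret with stochastic gradient descent. Like mine, that analysis is anchored at the fluid price, but it treats two phases separately and requires bounded rewards and a known curvature bound. Both articles prove their lower bounds on particular instances only.

Jiang et al. (2025) and Chen and Wang (2025) treat degenerate problems with known distributions, the latter with a peeling argument. Zhang (2026) proves lower bounds for gapped multisecretary problems with certificates for the Bellman recursion. His certificates are functions of time and inventory, whereas mine is a price process that ignores inventory. I know of no proof other than Bray's that covers the full theorem below.

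## 3 Multisecretary Problem

### 3.1 Setup

You have $n\beta\in\mathbb N$ positions, with $0<\beta<1$, and $n$ applicants with independent standard uniform utilities $u_n,\dots,u_1$. Time runs backward, so $t$ applicants remain at the start of period $t$. Hiring an applicant when $u_t>1-b$ earns $\phi(b)\equiv b-b^2/2$ in expectation. The $j$th best utility has mean $1-j/(n+1)$, so the expected offline value is $n\phi(\beta)-O(1)$.

### 3.2 Upper Bound

With $tb_t$ positions open, hire when $u_t>1-b_t$. Then $b_t$ is a martingale whose period-$t$ step has variance at most $1/(4(t-1)^2)$. Hence
$$E\,\phi(b_t)=\phi(\beta)-\operatorname{Var}(b_t)/2\ge\phi(\beta)-1/(4t),$$
and the expected regret is $O(\log n)$.

### 3.3 Lower Bound

Let $\xi_t\equiv\mathbb 1\{u_t>1-\beta\}-\beta$, which has variance $\kappa\equiv\beta(1-\beta)$. Define prices $Y_n\equiv1-\beta$ and $Y_{t-1}\equiv Y_t+\xi_t/t$. We may suppose that your decisions $x_t\in\{0,1\}$ fill every position. Since the prices form a martingale and $x_t$ cannot see the future,
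$$E\sum_t x_tu_t=E\sum_t\big(\beta Y_0+x_t(u_t-Y_0)\big)\le\sum_tE\big(\beta Y_t+(u_t-Y_{t-1})^+\big).$$
If we replace $(u_t-Y_{t-1})^+$ with $(u_t-Y_{t-1})\mathbb 1\{u_t>1-\beta\}$, the $t$th term becomes exactly $\phi(\beta)-\kappa/t$. Integrating over $u_t$ shows that the replacement costs at most
$$E\big(|Y_t-Y_n|+1/t\big)^2/2\le\kappa/(2t)+O(t^{-3/2}).$$
So every policy has expected regret at least $(\kappa/2)\log n-O(1)$.

## 4 Online Linear Programming Problem

### 4.1 Model

You start with inventory $n\beta\in\mathbb R_+^m$, and customers arrive in periods $t=n,\dots,1$. Customer $t$ offers utility $u_t$ for resource bundle $a_t$. A policy chooses $x_t\in\{0,1\}$ after seeing customers $n,\dots,t$, possibly with independent randomization, and it must satisfy $\sum_tx_ta_t\le n\beta$. Its regret is
$$R_n\equiv V_n-\sum_tx_tu_t,\qquad\text{where}\quad V_n\equiv\max\Big\{\sum_tx_tu_t:\ x\in\{0,1\}^n,\ \sum_tx_ta_t\le n\beta\Big\}.$$
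For price vector $y$, define the surplus, the acceptance indicator, the mean demand, and the fluid dual objective:
$$\Delta_t(y)\equiv u_t-a_t'y,\qquad\chi_t(y)\equiv\mathbb 1\{\Delta_t(y)>0\},$$
$$g(y)\equiv E\big(a_1\chi_1(y)\big),\qquad\Lambda(y)\equiv\beta'y+E\big(\Delta_1(y)^+\big).$$
I impose Bray's six assumptions and no others.

**Assumption 1.** The pairs $(u_t,a_t)$ are i.i.d. with distribution $\mu$.

**Assumption 2.** $u_1\ge0$ and $a_1\ge0$ almost surely.

**Assumption 3.** $E(u_1)<\infty$.

**Assumption 4.** $a_1\le\alpha$ almost surely, for some $\alpha\in\mathbb R^m_+$.

**Assumption 5.** $\Lambda$ has a minimizer $y^*$ over $\mathbb R_+^m$ whose coordinates are all positive.

**Assumption 6.** Near $y^*$, the Jacobian of $g$ exists, is continuous, and has full rank.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\iota$ is the vector of ones, and $E_t$ is the expectation conditional on customers $n,\dots,t+1$. The letter $C$ denotes a positive constant that depends only on $\mu$, $\alpha$, and $\beta$, and that may change from line to line.

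Since $\Delta_t(p)\chi_t(y)\le\Delta_t(p)^+$, all prices $y$ and $p$ satisfy
$$\Delta_t(y)^+\le\Delta_t(p)^+-(y-p)'a_t\chi_t(y).\tag{1}$$
That is, $-a_t\chi_t(y)$ is a subgradient of $\Delta_t(\cdot)^+$ at $y$. The first lemma records what we need from Assumptions 5 and 6. The appendix proves all four lemmas.

**Lemma 1.** *The fluid problem is locally regular: there are constants $0<\lambda\le L$ and a cube $Q\equiv y^*+[-\rho,\rho]^m$ in the positive orthant, with $\rho>0$, such that*

1. *$\Lambda$ is twice continuously differentiable on $Q$, with gradient $\beta-g$ and Hessian eigenvalues in $[\lambda,L]$, and $g(y^*)=\beta$;*
2. *every coordinate of $\beta$ is positive, and the mean-zero vector $\xi_t\equiv a_t\chi_t(y^*)-\beta$ is not almost surely zero; and*
3. *$E\sup_{\|y-y^*\|_\infty\le r}\|a_1\chi_1(y)-a_1\chi_1(y^*)\|\le Cr$ for all $0\le r\le\rho$.*

Let $H$ be the Hessian of $\Lambda$ at $y^*$. By the lemma,
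$$\kappa\equiv E(\xi_1'H^{-1}\xi_1)>0.$$

Here are Bray's results, in his order.

**Theorem 1.** *When $\mu$ is known, the optimal policy has $E(R_n)=O(\log n)$.*

**Theorem 2.** *When $\mu$ is unknown, $E(R_n)=O(\log n)$ remains achievable. Algorithm 1 below achieves it given only $n$ and $\beta$.*

**Theorem 3.** *When $\mu$ is known, the optimal policy has $E(R_n)=\Omega(\log n)$.*

**Corollary 1.** *When $\mu$ is unknown, every policy has $E(R_n)=\Omega(\log n)$.*

You are free to ignore what you know about $\mu$, so it suffices to prove Theorems 2 and 3. The method also gives the following refinement, which the theorems do not need.

**Proposition 1.** *When $\mu$ is known, the optimal policy has $E(R_n)=(\kappa/2+o(1))\log n$.*

### 4.2 Dual Convergence Results

Fix a sample $S$ of $k\ge1$ customers. A *sample price* for inventory vector $b\ge0$ is any
$$\hat y\in\operatorname*{arg\,min}_{y\in\mathbb R_+^m}\ b'y+\frac1k\sum_{s\in S}\Delta_s(y)^+.\tag{2}$$
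One exists because the objective is piecewise linear and non-negative. Let $\hat g(y)\equiv\sum_{s\in S}a_s\chi_s(y)/k$ be the sample demand, set $\epsilon\equiv\lambda/5$, and define the *sample error*
$$\eta\equiv\sup_{y\in Q}\big(\|\hat g(y)-g(y)\|-\epsilon\|y-y^*\|\big)\ge0.\tag{3}$$

**Lemma 2.** *The sample error is small in mean square: $E(\eta^2)\le C/k$.*

The allowance $\epsilon\|y-y^*\|$ makes this lemma elementary. It lets us check $\hat g$ on a grid with a fixed number of points at each dyadic distance from $y^*$, and the relevant variances then form a geometric series.

Now set $\delta\equiv\min(\epsilon\rho,\ \min_j\beta_j/2)$.

**Lemma 3.** *Sample prices nearly match demand to inventory: if $\|b-\beta\|\le\delta$ and $\eta\le\delta$, then every sample price for $b$ lies in $Q$ and satisfies*
$$\|\hat y-y^*\|\le\frac{\|b-\beta\|+\eta}{4\epsilon}\qquad\text{and}\qquad\|g(\hat y)-b\|\le\frac{\|b-\beta\|+5\eta}{4}.$$

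This lemma is deterministic, so it applies even when $b$ depends on the sample. Applying it to all $n$ customers leads to the last lemma.

**Lemma 4.** *The offline value nearly attains the fluid value: $E(V_n)\ge n\Lambda(y^*)-C$.*

### 4.3 Upper Bound with Unknown Distribution

To prove Theorem 2, I analyze the policy of Li and Ye (2022), which is Bray's Algorithm 3.

> **Algorithm 1.** Set $b_n:=\beta$. For $t$ from $n$ to $1$:
>
> 1. Let $y_t$ be a sample price for $b_t$ based on customers $n,\dots,t+1$, with ties broken by any measurable rule. (Take $y_n:=0$.)
> 2. Set $x_t:=\chi_t(y_t)\,\mathbb 1\{a_t\le tb_t\}$.
> 3. If $t>1$, set $b_{t-1}:=(tb_t-x_ta_t)/(t-1)$.

First, substituting $u_t=\Delta_t(y^*)+a_t'y^*$ shows that any feasible decisions satisfy
$$n\Lambda(y^*)-E\sum_tx_tu_t=E\Big(\big(n\beta-\sum_tx_ta_t\big)'y^*\Big)+E\sum_t\ell_t,\tag{4}$$
where $\ell_t\equiv\Delta_t(y^*)(\chi_t(y^*)-x_t)$ lies between $0$ and $|\Delta_t(y^*)|$. Applied to the offline decisions, this gives $E(V_n)\le n\Lambda(y^*)$. Applied to the algorithm, it therefore bounds $E(R_n)$ from above.

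Let $z_t\equiv b_t-\beta$. Choose an integer $t_0\ge1$ with $t_0\beta/2\ge\alpha$, take $n>t_0$, and define
$$\tau\equiv\max\{t\le n:\ t\le t_0\ \text{ or }\ \|z_t\|>\delta\}.$$
Thus $t_0\le\tau<n$, and you know whether $t>\tau$ before customer $t$ arrives. When $t>\tau$ we have $tb_t\ge t\beta/2\ge\alpha$, and hence $x_t=\chi_t(y_t)$.

Each period $t\le\tau$ has $E_t(\ell_t)\le E|\Delta_1(y^*)|\le C$. Also, the leftover inventory is at most $(\tau+1)b_{\tau+1}$, whose norm is at most $C\tau$. So (4) yields
$$E(R_n)\le C\,E(\tau)+E\sum_{t>\tau}E_t(\ell_t).\tag{5}$$

Second, let $\eta_t$ be the error of the sample used in period $t$, with $\eta_n\equiv2\delta$ for the empty sample. Lemma 2 gives $\sum_tE(\eta_t^2)\le C\log n$. I claim that $t>\tau$ implies
$$E_t(\ell_t)\le C\big(\|z_t\|^2+\eta_t^2\big)\qquad\text{and}\qquad\|g(y_t)-b_t\|\le\|z_t\|/4+C\eta_t.\tag{6}$$
If $\eta_t>\delta$, both inequalities hold because their left sides are bounded. If $\eta_t\le\delta$, Lemma 3 gives the second directly. For the first, note that $\Delta_t(y_t)(\chi_t(y^*)-\chi_t(y_t))\le0$, so
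$$\ell_t\le(y_t-y^*)'a_t\big(\chi_t(y^*)-\chi_t(y_t)\big).$$
Hence $E_t(\ell_t)\le(y_t-y^*)'(\beta-g(y_t))\le L\|y_t-y^*\|^2$, and Lemma 3 applies again.

Third, consider the potential $\Phi_t\equiv t\|z_t\|^2$. Squaring $z_{t-1}=z_t+(b_t-x_ta_t)/(t-1)$ and applying (6) shows that, for $t>\tau$,
$$\begin{aligned}E_t(\Phi_{t-1})-\Phi_t&=-\|z_t\|^2+2z_t'\big(b_t-g(y_t)\big)+\frac{E_t\|b_t-x_ta_t\|^2}{t-1}\\&\le-\|z_t\|^2/2+C\eta_t\|z_t\|+C/t\\&\le-\|z_t\|^2/4+C\eta_t^2+C/t.\end{aligned}$$
Multiply by $\mathbb 1\{t>\tau\}$, take expectations, and sum over $t$. Since $\Phi_n=0$, the sum telescopes to
$$E(\Phi_\tau)+\frac14E\sum_{t>\tau}\|z_t\|^2\le C\log n.\tag{7}$$

The first term of (7) controls the first term of (5), because $\tau\le t_0+\Phi_\tau/\delta^2$ by the definition of $\tau$. The second term of (7) controls the second term of (5), by (6). Thus $E(R_n)\le C\log n$, which proves Theorems 1 and 2. $\square$

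### 4.4 Lower Bound with Known Distribution

To prove Theorem 3, I construct a price process that rises when demand is unexpectedly high.

Fix a radius $r\in(0,\rho]$. I write $C_r$ for a constant that may also depend on $r$, and $o_r(1)$ for a quantity that vanishes as $r\to0$, uniformly in $t$ and $n$. Since $\xi_t$ is bounded, we can choose $t_1$, independent of $n$, so that $\|H^{-1}\xi_t\|/t\le r/2$ for $t>t_1$. Define $Y_n\equiv y^*$ and
$$Y_{t-1}\equiv Y_t+I_tH^{-1}\xi_t/t,\qquad\text{where}\quad I_t\equiv\mathbb 1\{t>t_1,\ \|Y_t-y^*\|\le r/2\}.$$
This process is a martingale. It never strays more than $r$ from $y^*$, so it remains in $Q\subset\mathbb R^m_+$. Its increments are orthogonal, so for $t\ge1$,
$$E\big((Y_t-y^*)'H(Y_t-y^*)\big)\le\sum_{s>t}\kappa/s^2\le\kappa/t.\tag{8}$$
By Chebyshev's inequality, $\Pr(I_t=0)\le C_r/t$. (For $t\le t_1$, simply take $C_r\ge t_1$.)

Now consider any policy. Its leftover inventory is non-negative, and so is $Y_0$. Therefore
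$$\begin{aligned}E\sum_tx_tu_t&\le E\Big(\sum_tx_tu_t+Y_0'\big(n\beta-\sum_tx_ta_t\big)\Big)\\&=\sum_tE\big(\beta'Y_t+x_t\Delta_t(Y_{t-1})\big)\\&\le\sum_t\Big(E\,\Lambda(Y_t)-\frac1tE\big(I_t\,\xi_t'H^{-1}a_t\chi_t(Y_{t-1})\big)\Big).\end{aligned}\tag{9}$$
The second line holds because $E(Y_0)=E(Y_t)$, and because $Y_0-Y_{t-1}$ has mean zero given everything that determines $x_ta_t$. The third line uses $x_t\Delta_t\le\Delta_t^+$, then (1) with $y=Y_{t-1}$ and $p=Y_t$, and then the independence of $Y_t$ from customer $t$.

The policy no longer appears, and two terms remain to be estimated. Since the gradient of $\Lambda$ vanishes at $y^*$, Taylor's theorem and (8) give
$$E\,\Lambda(Y_t)\le\Lambda(y^*)+\big(\kappa/2+o_r(1)\big)/t.$$
In the other expectation, replacing $\chi_t(Y_{t-1})$ with $\chi_t(y^*)$ changes the value by at most $Cr$, by part 3 of Lemma 1. Since $a_t\chi_t(y^*)=\beta+\xi_t$, and $\xi_t$ has mean zero and is independent of $I_t$, we obtain
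$$E\big(I_t\,\xi_t'H^{-1}a_t\chi_t(Y_{t-1})\big)\ge\kappa\Pr(I_t=1)-Cr\ge\kappa-Cr-C_r/t.$$
So the $t$th summand of (9) is at most $\Lambda(y^*)-(\kappa/2-o_r(1))/t+C_r/t^2$. Summing and applying Lemma 4 shows that every policy satisfies
$$E(R_n)\ge\big(\kappa/2-o_r(1)\big)\log n-C_r.\tag{10}$$
Fixing a small $r$ proves Theorem 3 and Corollary 1. $\square$

## 5 Conclusion

The proof explains the logarithm in terms of prices. In the dual of the online problem, the price may react to the current customer, provided that it remains a martingale. A reaction of order $1/t$ lowers that period's dual value by about $\kappa/t$. The variance accumulated from earlier reactions raises it by only about $\kappa/(2t)$. The difference sums to $(\kappa/2)\log n$, and Proposition 1 shows that this is the whole regret, to first order.

I have not reproved Bray's limit theorems for shadow prices, which are of independent interest. The regret theorem does not require them.

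## List of Symbols

| Symbol | Meaning |
|---|---|
| $\Delta_t,\ \chi_t$ | surplus and acceptance indicator |
| $g,\ \hat g$ | mean demand and sample demand |
| $\Lambda,\ y^*,\ H$ | fluid dual objective, its minimizer, and its Hessian there |
| $Q,\ \rho,\ \lambda,\ L$ | cube about $y^*$, its half-width, and curvature bounds (Lemma 1) |
| $\xi_t,\ \kappa$ | demand noise at $y^*$, and $E(\xi_1'H^{-1}\xi_1)$ |
| $\hat y,\ \eta$ | sample price and sample error, lines (2) and (3) |
| $b_t,\ z_t,\ \tau$ | inventory per remaining period, $b_t-\beta$, and stopping time |
| $\ell_t$ | period-$t$ loss at the fluid price, line (4) |
| $Y_t$ | price martingale |

## Appendix of Proofs

**Lemma 1 Proof.** Taking expectations in (1) gives
$$h'\big(\beta-g(y)\big)\le\Lambda(y+h)-\Lambda(y)\le h'\big(\beta-g(y+h)\big).$$
Since $g$ is continuous near $y^*$, the gradient of $\Lambda$ there is $\beta-g$, and it vanishes at the interior minimizer $y^*$. The Hessian is continuous and non-singular by Assumption 6, and positive semidefinite by convexity. Its eigenvalues therefore lie in some $[\lambda,L]\subset(0,\infty)$ on a small cube. This proves part 1.

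If $\beta_j=0$, then $y^*$ minimizes the non-negative function $g_j$, so the Jacobian has a zero row. Thus every $\beta_j$ is positive. If $\xi_1=0$ almost surely, then $\chi_1(y^*)=1$ almost surely. But then $g(y^*-r\iota)=\beta$ for all $r\ge0$, so the Jacobian annihilates $\iota$. This proves part 2.

Since $a_1\ge0$, the indicator $\chi_1$ is non-increasing in each coordinate. So the supremum in part 3 is at most $\iota'a_1\big(\chi_1(y^*-r\iota)-\chi_1(y^*+r\iota)\big)$. This has mean $\iota'\big(g(y^*-r\iota)-g(y^*+r\iota)\big)\le2mLr$. $\square$

**Lemma 2 Proof.** Let $G\equiv\hat g-g$, and fix an integer $K\ge4\sqrt m\,L/\epsilon$. For each $j\ge0$, cut the cube $Q_j\equiv y^*+2^{-j}[-\rho,\rho]^m$ into $K^m$ equal cubic cells, and let $N_j$ be the set of their $(K+1)^m$ corners. Define $W\ge0$ by
$$W^2\equiv\sum_{j\ge0}\sum_{p\in N_j}\|G(p)-G(y^*)\|^2.$$
Each $G(p)-G(y^*)$ is a centered average of $k$ independent copies of the bounded vector $a_1\chi_1(p)-a_1\chi_1(y^*)$. By part 3 of Lemma 1, its second moment is at most $C2^{-j}/k$ for $p\in N_j$. Summing gives $E(W^2)\le C/k$. Likewise, $E\|G(y^*)\|^2\le C/k$.

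Any $y\in Q$ other than $y^*$ lies in some $Q_j\setminus Q_{j+1}$. Let $p\le y\le q$ be the lowest and highest corners of its cell in $Q_j$. Since $\|y-y^*\|>2^{-j-1}\rho$,
$$\|g(p)-g(q)\|\le L\sqrt m\,2^{1-j}\rho/K\le\epsilon\|y-y^*\|.$$
Both $\hat g$ and $g$ are non-increasing in each coordinate, so
$$G(q)-\big(g(p)-g(q)\big)\le G(y)\le G(p)+\big(g(p)-g(q)\big).$$
It follows that
$$\|G(y)\|\le\|G(p)\|+\|G(q)\|+\|g(p)-g(q)\|\le2\|G(y^*)\|+2W+\epsilon\|y-y^*\|.$$
Thus $\eta\le2\|G(y^*)\|+2W$, and the result follows. $\square$

**Lemma 3 Proof.** Take $y\in Q$ with $y\ne\hat y$, and let $v$ be the unit vector pointing from $y$ to $\hat y$. By (1), $b-\hat g(y)$ is a subgradient of the objective in (2) at $y$. That objective is no larger at $\hat y$ than at $y$, so $v'(b-\hat g(y))\le0$. With (3), this gives
$$v'\big(b-g(y)\big)\le\eta+\epsilon\|y-y^*\|.\tag{11}$$

First, suppose $\hat y\neq y^*$. Let $y$ be the point at distance $s$ from $y^*$ in the direction of $\hat y$, where $0<s<\min(\rho,\|\hat y-y^*\|)$. Lemma 1 gives $v'(\beta-g(y))\ge\lambda s=5\epsilon s$, so (11) implies
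$$s\le\frac{\|b-\beta\|+\eta}{4\epsilon}\le\frac\rho2.$$
Letting $s$ increase to $\min(\rho,\|\hat y-y^*\|)$ proves the first bound, which is trivial when $\hat y=y^*$. In particular, $\hat y$ lies in the interior of $Q$.

Second, suppose $g(\hat y)\ne b$. Let $v$ be the unit vector along $b-g(\hat y)$, put $y=\hat y-sv$ in (11), and let $s\downarrow0$. This gives $\|b-g(\hat y)\|\le\eta+\epsilon\|\hat y-y^*\|$. Substituting the first bound proves the second. $\square$

**Lemma 4 Proof.** Take all $n$ customers as the sample and set $b=\beta$. Write $\hat\Lambda$ for the objective in (2) and $\bar u$ for the average utility. Since $\beta'\hat y\le\hat\Lambda(\hat y)\le\hat\Lambda(0)=\bar u$, we have $\|\hat y\|\le C\bar u$. It follows that
$$\|\hat y-y^*\|\le C(1+\bar u)\eta,$$
directly when $\eta>\delta$, and by Lemma 3 otherwise. The subgradient inequality at $y^*$ now gives
$$\hat\Lambda(\hat y)\ge\hat\Lambda(y^*)-\|\beta-\hat g(y^*)\|\,\|\hat y-y^*\|\ge\hat\Lambda(y^*)-C(1+\bar u)\eta^2.$$

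By linear programming duality, $n\hat\Lambda(\hat y)$ is the value of the offline problem with $x\in[0,1]^n$. An optimal vertex of that program has at most $m$ fractional coordinates. By complementary slackness, each such coordinate has $u_t=a_t'\hat y\le C\bar u$. Rounding these coordinates down preserves feasibility, so $V_n\ge n\hat\Lambda(\hat y)-C\bar u$. Taking expectations,
$$E(V_n)\ge n\Lambda(y^*)-Cn\,E\big((1+\bar u)\eta^2\big)-C.$$

Finally, let $\tilde\eta$ be the sample error after customer 1 is replaced with an independent copy. Then $\tilde\eta$ is independent of $u_1$, and $\eta\le\tilde\eta+\|\alpha\|/n$. By symmetry and Lemma 2,
$$E\big((1+\bar u)\eta^2\big)=E\big((1+u_1)\eta^2\big)\le E(1+u_1)\,E\big((\tilde\eta+\|\alpha\|/n)^2\big)\le C/n.\qquad\square$$

This completes the proofs of Theorems 1–3. It remains to identify the leading constant, which for one resource goes back to Lueker (1998).

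**Proposition 1 Proof.** Line (10) gives $\liminf_n E(R_n)/\log n\ge\kappa/2$.

For the converse, note that $g$ has a continuously differentiable local inverse near $\beta$, with derivative $-H^{-1}$ at $\beta$. Fix a small $r\le\delta$, and define $\tau$ as in Section 4.3 with $r$ in place of $\delta$. Use price $y_t\equiv g^{-1}(b_t)$ while $t>\tau$, and reject everyone afterward. Line (5) still holds. For $t>\tau$, the definition of $\ell_t$ and Taylor's theorem give
$$E_t(\ell_t)=\Lambda(y^*)-\Lambda(y_t)+(y_t-y^*)'\big(\beta-g(y_t)\big)=\big(1/2+o_r(1)\big)\,z_t'H^{-1}z_t.$$

The stopped process $Z_t\equiv z_{\max(t,\tau)}$ is a martingale, with period-$s$ increment $(g(y_s)-a_s\chi_s(y_s))/(s-1)$ for $s>\tau$. The numerator is bounded, and its distance from $-\xi_s$ has conditional mean at most $Cr$, by Lemma 1. Hence, for $t\ge2$,
$$E(Z_t'H^{-1}Z_t)\le(\kappa+Cr)/(t-1).$$
So the second term of (5) is at most $(\kappa/2+o_r(1))\log n+C$.

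For the first term, recall the Azuma–Hoeffding inequality: a real martingale with increments bounded by $c_s$ ends more than $x$ from its start with probability at most $2\exp(-x^2/(2\sum_s c_s^2))$. Applied to each coordinate of $Z_t$, it gives
$$\Pr(\tau\ge t)=\Pr(\|Z_t\|>r)\le2m\exp(-r^2t/C)\qquad\text{for }t>t_0.$$
Thus $E(\tau)\le C_r$. The optimal policy does at least as well as this one for every $r$, so $\limsup_nE(R_n)/\log n\le\kappa/2$. $\square$
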